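# Testing many inputs in neural network regression with strongly mixing data: sharp dimension limits for Gaussian approximation and subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous testing of $d=T^\gamma$ candidate inputs from $T$ stationary observations is studied. The strong mixing coefficients of the joint process are $O(m^{-a})$, moments of order $p>2$ are bounded, and $a>p/(p-2)$. The main result determines the critical dimension of the central limit theorem over rectangles, for long-run variances bounded away from zero. The critical value of $\gamma$ is $2a$ if the largest coordinate has a bounded $p$th moment, and $\min\{2a,\ p/2-(a+p)/(a+1)\}$ if this is only required of each coordinate. Below the critical value the Gaussian approximation holds at a polynomial rate, and above it the error can tend to one. The result is applied to derivative-based relevance tests in a network of fixed size with bounded inputs, identified and correctly specified under the null. Subsampling with blocks of length $T^\beta$, $0<\beta<1$, controls the familywise error asymptotically if $\gamma<2a\beta$, and can have an error tending to one if $\gamma>2a\beta$. For a block multiplier bootstrap the limit is $2a$, whatever $\beta$.

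*Keywords:* Artificial neural networks; Strong mixing; High-dimensional central limit theorem; Subsampling; Block bootstrap

## 1. Introduction

The relevance of an input to a neural network is commonly judged from the partial derivative of the fitted function. For independent data, White and Racine (2001) based a test on the mean squared derivative, and Horel and Giesecke (2020) studied this statistic for growing networks. La Rocca and Perna (2005) carried the test over to strongly mixing data and calibrated it by subsampling. With a fixed number of inputs, every block length $b$ with $b\to\infty$ and $b/T\to0$ is admissible. They left open how $b$ should be chosen and how subsampling compares with a block bootstrap. Both questions take a precise form when many candidates are screened. The critical value is then a quantile of the largest of $d$ statistics (Romano and Wolf, 2005), and its accuracy rests on a central limit theorem in growing dimension.

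For independent data with light tails, such a theorem allows exponentially large $d$ (Chernozhukov et al., 2013, 2017). With $p$ moments per coordinate the critical dimension is $T^{p/2-1}$ (Zhang and Wu, 2017; Kock and Preinerstorfer, 2024). Dependent versions exist under functional dependence (Zhang and Wu, 2017) and under $\beta$-mixing (Chernozhukov et al., 2019). The latter condition is restrictive in high dimension, since it can fail even for a vector of independent, well-behaved series (Han and Wu, 2019). Under strong mixing, the closest work is that of Chang et al. (2024), who assume exponential-type decay of the coefficients; see also Fan et al. (2023). With polynomial decay $m^{-a}$, the usual tool is a Fuk–Nagaev inequality combined with a union bound over coordinates (Rio, 2017; Babii et al., 2021, for $\tau$-mixing). With Rio's inequality this requires $d=o(T^{(a-1)/2})$ even for bounded variables. To our knowledge, the true critical dimension has not been determined.

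This paper has two aims. The first is to determine that dimension under the moment and mixing conditions of the classical univariate theorem, with long-run variances bounded below. It is $T^{2a}$ when the largest coordinate has a bounded $p$th moment, and a second limit appears when moments are only bounded coordinate by coordinate. The second aim is to draw the consequences for variable selection with an identified network of fixed size. Among blocks of polynomial length, subsampling is valid when $b$ exceeds $d^{1/(2a)}$ by a power of $T$. When $b$ falls short by a power of $T$, it can select an irrelevant input with probability tending to one. A block multiplier bootstrap is free of this restriction.

Section 2 sets out the model and Section 3 the relevance statistics. Section 4 contains the central limit theorem and its converse. Section 5 treats subsampling, Section 6 compares it with the bootstrap, and Section 7 concludes. Proofs are collected in the appendix.

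## 2. The data generating process and the neural network model

For each $T$, a process $Z_t=(Y_t,U_t,X_t)$ is observed at $t=1,\dots,T$. Here $Y_t$ is the response, $U_t\in[-1,1]^s$ contains inputs that are kept in the model, and $X_t\in[-1,1]^d$ contains the candidates. The law of the process and $d$ may change with $T$, while the other dimensions, exponents and constants are fixed. Write $\|\cdot\|_p$ for the $L^p$ norm and
$$\alpha(m)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_t,t\le0),\ B\in\sigma(Z_t,t\ge m)\}.$$

**Assumption A (Data generating process).**

(i) $Z_t$ is strictly stationary and $\|Y_t\|_p\le C_0$, where $p>2$.

(ii) $\alpha(m)\le C_0m^{-a}$ for all $m\ge1$, where $a>p/(p-2)$.

(iii) $d\le T^\gamma$, where $\gamma>0$.

The relation between $a$ and $p$ is the one used by La Rocca and Perna (2005). Condition (ii) refers to the joint process. It is suited to many series, each entering with boundedly many lags.

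Candidate $i$ is assessed by fitting the network
$$f(u,x;\theta)=c_0+\sum_{j=1}^r c_j\,\phi(v_{j0}+v_j'u+w_jx)$$
to the inputs $(U_t,X_{ti})$. The activation $\phi$ is logistic or hyperbolic tangent. The vector $\theta$ of all weights ranges over a fixed compact convex set $\Theta$, and $w=(w_1,\dots,w_r)'$ collects the weights of the candidate. The set of irrelevant candidates is
$$I_0=\{i:\ \mathbb E(Y_t\mid U_t,X_{ti})=\mathbb E(Y_t\mid U_t)\}.$$
Put $\varepsilon_t=Y_t-\mathbb E(Y_t\mid U_t)$ and $f_{ti}(\theta)=f(U_t,X_{ti};\theta)$.

**Assumption B (Network).** There is a point $\theta^*$ with $w^*=0$, at distance at least $1/C_0$ from the complement of $\Theta$, such that $\mathbb E(Y_t\mid U_t)=f(U_t,0;\theta^*)$. For every $i\in I_0$:

(i) $\mathbb E\{f_{ti}(\theta)-f_{ti}(\theta^*)\}^2\ge|\theta-\theta^*|^2/C_0$ on $\Theta$;

(ii) the long-run covariance matrix of $\psi_{ti}=\varepsilon_t\nabla f_{ti}(\theta^*)$ has all eigenvalues at least $1/C_0$.

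The network need not be correctly specified for the relevant candidates.

## 3. Variable selection by relevance measures

Let $\hat\theta_{n,i}$ be a measurable least squares estimate over $\Theta$, computed from $n$ consecutive observations. The relevance of candidate $i$ is
$$\hat m_{n,i}=\frac1n\sum_t\Big\{\frac{\partial f}{\partial x}(U_t,X_{ti};\hat\theta_{n,i})\Big\}^2 .$$
Let $\hat H_{n,i}$ be the sample average of $\nabla f_{ti}\nabla f_{ti}'$ at $\hat\theta_{n,i}$, and let $\hat Q_{n,i}$ be its $r\times r$ block for the biases $v_{j0}$. Since $\partial f/\partial x=\sum_jw_j\,\partial f/\partial v_{j0}$, we have
$$\hat m_{n,i}=\hat w_{n,i}'\hat Q_{n,i}\hat w_{n,i}.\tag{1}$$
Let $H_i$ and $Q_i$ be the population matrices at $\theta^*$. Put $A_i=Q_i^{1/2}\Pi H_i^{-1}$, where $\Pi\theta=w$.

**Proposition 1.** *Let A and B hold, with any $\gamma$, and let $n=\lfloor T^\beta\rfloor$ with $0<\beta\le1$. For every $\eta>0$, the maxima over $i\in I_0$ of*
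$$|\hat\theta_{n,i}-\theta^*|,\qquad|\hat H_{n,i}-H_i|,\qquad\Big|\,(n\hat m_{n,i})^{1/2}-\Big|n^{-1/2}\sum_tA_i\psi_{ti}\Big|\,\Big|$$
*are $O_P(n^{-1/2+\eta})$.*

**Proof.** See the appendix.

Given a critical value $\hat c$, we select every $i$ with $T\hat m_{T,i}>\hat c$. The familywise error, FWE, is the probability of selecting some element of $I_0$. Its nominal level is $\tau\in(0,1)$. By Proposition 1, calibration reduces to approximating the law of a maximum of many normalized sums.

## 4. The critical dimension of the Gaussian approximation

The results of this section concern a general vector process.

**Assumption C (Summands).** The process $\xi_t\in\mathbb R^d$ is centred, strictly stationary, and satisfies A(ii) and A(iii). Moreover $\max_i\|\xi_{ti}\|_p\le C_0$, where $p>2$. The long-run covariance matrix $\Sigma=\sum_m\mathbb E\,\xi_0\xi_m'$ has $\Sigma_{ii}\ge1/C_0$ for all $i$.

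Put $S_T=T^{-1/2}\sum_{t\le T}\xi_t$, let $G\sim N(0,\Sigma)$, and define
$$\Delta_T=\sup_R|\mathbb P(S_T\in R)-\mathbb P(G\in R)|,\qquad\gamma_p=\frac p2-\frac{a+p}{a+1}.$$
The supremum is over all products of closed intervals. The condition $a>p/(p-2)$ is equivalent to $\gamma_p>0$.

**Theorem 2.** *Let C hold, together with one of the following:*

(a) *$\|\max_i|\xi_{ti}|\,\|_p\le C_0$ and $\gamma<2a$;*

(b) *$\gamma<\min\{2a,\gamma_p\}$.*

*Then $\Delta_T\le CT^{-c}$, where $C,c>0$ depend only on $a,p,\gamma,C_0$.*

**Proof.** See the appendix.

No restriction is placed on the dependence between coordinates, and $\Sigma$ may be singular. Neither exponent can be increased.

**Theorem 3.** *Let $p>2$, $a>p/(p-2)$ and $d=\lfloor T^\gamma\rfloor$. The following processes exist and satisfy C for all large $T$, with a suitable fixed $C_0$.*

(a) *If $\gamma>2a$, there are $\eta>0$ and processes with independent $\pm1$-valued coordinates such that $\Sigma_{ii}\to1$ and*
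$$\mathbb P\big\{\max_iS_{Ti}>(1+\eta/2)\sqrt{2\log d}\big\}\to1 .$$
*In particular $\Delta_T\to1$. Furthermore, replace one uniformly chosen coordinate by independent signs with mean $(1+\eta)\sqrt{2\log d/T}$. The law of the sample then changes by $o(1)$ in total variation.*

(b) *If $\gamma>\gamma_p$, there are processes with $\Delta_T\to1$.*

**Proof.** See the appendix.

As $a\to\infty$, $\gamma_p$ tends to the exponent $p/2-1$ of independent data. The limit $2a$ is present even for bounded variables, and it has a simple interpretation. The maximum of $d$ independent statistics is decided by events of probability about $1/d$. Altering the law of a series on such an event perturbs its density by about $d^{-1/2}$ in $L^2$. Over a stretch of length $T$, the mixing condition tolerates a perturbation of size $T^{-a}$.

The last assertion of (a) shows that no other calibration removes the loss. Below the critical dimension, and with unit long-run variances, the maximum test with Gaussian critical values has the correct asymptotic level and detects such a mean with probability tending to one. Above it, no test that keeps its level over the mixing class has nontrivial asymptotic power uniformly against these means.

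## 5. The subsampling approach

Let $b=\lfloor T^\beta\rfloor$ with $0<\beta<1$. Let $\hat m_{b,t,i}$ be the relevance statistic computed from $Z_t,\dots,Z_{t+b-1}$. The subsampling critical value is the $1-\tau$ quantile of
$$\hat G(x)=\frac1{T-b+1}\sum_{t=1}^{T-b+1}\mathbf 1\{\max_{i\le d}b\,\hat m_{b,t,i}\le x\}.$$
For $d=1$ this is the test of La Rocca and Perna (2005), with least squares estimation.

**Theorem 4.** (a) *If A and B hold and $\gamma<2a\beta$, then $\limsup\mathrm{FWE}\le\tau$. If all candidates are irrelevant, then $\mathrm{FWE}\to\tau$.*

(b) *If $\gamma>2a\beta$, there are bounded processes satisfying A and B, with $r=s=1$ and suitable fixed $\Theta$ and $C_0$, for which all candidates are irrelevant and $\mathrm{FWE}\to1$.*

**Proof.** See the appendix.

Since $\Theta$ is compact, the critical value is $O(b)$. Every candidate whose estimated relevance stays away from zero is therefore selected. In the example for (b), the Gaussian approximation is correct for the full sample. The test fails because the maxima over the blocks are too small.

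## 6. A comparison with the block bootstrap

Divide the sample into $J=\lfloor T/b\rfloor$ adjacent blocks of length $b=\lfloor T^\beta\rfloor$, where $0<\beta<1$. Define
$$\hat\psi_{ti}=\{Y_t-f_{ti}(\hat\theta_{T,i})\}\nabla f_{ti}(\hat\theta_{T,i}),\qquad\hat A_i=\hat Q_{T,i}^{1/2}\Pi\hat H_{T,i}^{+},$$
where $+$ denotes the Moore–Penrose inverse. Let $e_1,\dots,e_J$ be independent standard normal variables, independent of the data. In the manner of Chernozhukov et al. (2019), take as critical value the conditional $1-\tau$ quantile of
$$\max_{i\le d}\Big|(Jb)^{-1/2}\sum_{j=1}^Je_j\sum_{t\in\text{block }j}\hat A_i\hat\psi_{ti}\Big|^2 .$$

**Theorem 5.** *For every $\beta\in(0,1)$, both parts of Theorem 4 hold for this critical value with $2a\beta$ replaced by $2a$.*

**Proof.** See the appendix.

For $2a\beta<\gamma<2a$, the bootstrap is thus valid while subsampling with the same block length can fail completely. Subsampling needs the whole law of the maximum to be accurate at length $b$. The bootstrap only needs the blocks to estimate covariances, and they do so in every polynomial dimension.

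## 7. Some concluding remarks

Under polynomial strong mixing, the number of inputs that can be tested together is limited by the mixing exponent, and for subsampling also by the block length. The limits are worst-case statements over the mixing class, and particular models may allow more.

The theorems do not cover equality in the critical exponents. The network results assume a fixed, identified architecture that is correct under the null. The finite-sample performance of the two calibrations has not been examined here.

## Appendix A. Proofs

Write $|\cdot|_q$ for the $\ell_q$ norm, taken entrywise for arrays. The notation $x\lesssim y$ means that $x\le C_\eta T^\eta y$ for every $\eta>0$. Put
$$\kappa=\frac{p(a+1)}{p+a},\qquad\text{so that}\qquad2<\kappa<p,\quad\gamma_p=p\Big(\frac12-\frac1\kappa\Big).$$
We use five known facts. In the first two, $U$ and $V$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$.

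**(F1)** (Davydov, 1968.) For scalars, $|\mathrm{Cov}(U,V)|\le C\alpha^{1-2/p}\|U\|_p\|V\|_p$. Hence, under A(ii), $\mathrm{Var}\sum_{t\le n}\xi_{ti}\le Cn\|\xi_{ti}\|_p^2$. Under C, also $|\mathrm{Cov}(S_n)-\Sigma|_\infty\le Cn^{-c}$.

**(F2)** (Dehling and Philipp, 1982, Lemma 2.2.) For vectors with $|U|_2,|V|_2\le1$, we have $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\alpha$.

**(F3)** (Nazarov's inequality; Chernozhukov et al., 2017.) If $G$ is centred Gaussian in $\mathbb R^d$ with variances at least $1/C_0$, then $\mathbb P(G\le x+\delta)-\mathbb P(G\le x)\le C\delta\sqrt{\log 2d}$, with inequalities taken coordinatewise.

**(F4)** (Smoothed maximum; Chernozhukov et al., 2013.) For $x\in\mathbb R^d$ and $0<\delta<1$, there is a smooth $F$ with $\mathbf 1\{y\le x\}\le F(y)\le\mathbf 1\{y\le x+\delta\}$ and
$$|\nabla^jF|_1\le C_F:=C\delta^{-3}\log^2(2d),\qquad j=1,2,3.$$
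For centred Gaussian vectors $G,G'$ with covariances $\Sigma,\Sigma'$, it satisfies $|\mathbb EF(G)-\mathbb EF(G')|\le C_F|\Sigma-\Sigma'|_\infty$.

**(F5)** (Bradley, 2005, Sections 1 and 5.) Let $\rho(m)$ be the maximal correlation between the past up to time $0$ and the future from time $m$. Then $\alpha(m)\le\rho(m)$. For a family of independent processes, $\rho(m)$ is the largest of the individual coefficients.

The first lemma extends (F2) to $\ell_q$. The use of interpolation for covariance inequalities follows Bradley and Bryc (1985).

**Lemma A.1.** *Let $q>2$, $1/q+1/q'=1$, $\vartheta=2/q$ and $1/s_1+1/s_2=1-\vartheta$, with $s_1,s_2$ positive and finite. For vectors $U,V$ with mixing coefficient $\alpha$,*
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le40\,\alpha^\vartheta\,\big\||U|_{q'}\big\|_{s_1}\big\||V|_q\big\|_{s_2}.$$

**Proof.** By approximation we may assume that $U$ and $V$ take finitely many values. Put $A=|U|_{q'}$ and $B=|V|_q$. For complex $z$ define
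$$U_i(z)=\mathrm{sgn}(U_i)\Big(\frac{|U_i|}A\Big)^{q'(1-z/2)}A^{\frac{1-z}{1-\vartheta}},\qquad V_i(z)=\mathrm{sgn}(V_i)\Big(\frac{|V_i|}B\Big)^{qz/2}B^{\frac{1-z}{1-\vartheta}},$$
with zero coordinates left at zero. At $z=\vartheta$ these are $U$ and $V$. Their bilinear covariance is analytic in $z$ and bounded on $0\le\mathrm{Re}\,z\le1$.

On $\mathrm{Re}\,z=1$, both vectors have $\ell_2$ norm at most one. Applying (F2) to real and imaginary parts bounds the covariance by $40\alpha$. On $\mathrm{Re}\,z=0$, we have $|U(z)|_1=A^{1/(1-\vartheta)}$ and $|V(z)|_\infty\le B^{1/(1-\vartheta)}$. Hölder's inequality then gives the bound $2(\|A\|_{s_1}\|B\|_{s_2})^{1/(1-\vartheta)}$. The three lines theorem finishes the proof. □

The next lemma is a Rosenthal inequality for the maximum norm. The induction over alternate blocks is modelled on scalar arguments such as that of Shao and Yu (1996).

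**Lemma A.2.** *Let $\xi_t\in\mathbb R^N$ be centred and stationary, with $\alpha(m)\le C_0m^{-a}$ for $m\le n$ and $a>p/(p-2)$. Put $\sigma=\max_i\|\xi_{ti}\|_p$ and $\Lambda=\||\xi_t|_\infty\|_p$. For $2<k<\kappa$ and $\eta>0$,*
$$\Big\|\,\Big|\sum_{t\le n}\xi_t\Big|_\infty\Big\|_k\le C(Nn)^\eta\big(\sigma\sqrt n+\Lambda n^{1/k}\big),$$
*where $C$ depends only on $a,p,k,\eta,C_0$.*

In particular, the left side is $\lesssim\Lambda\sqrt n$ whenever $N$ and $n$ are at most fixed powers of $T$.

**Proof.** We may assume $\eta<1/2-1/k$. Fix $q\ge\max(k,1/\eta)$ so large that $4/q<1-k/p$. Put
$$\sigma_q=N^{1/q}\sigma,\qquad\Lambda_q=N^{1/q}\Lambda,\qquad R(n)=\sigma_q\sqrt n+\Lambda_qn^{1/k+\eta}.$$
We show by induction that $\||\sum_{t\le n}\xi_t|_q\|_k\le AR(n)$ for a constant $A$.

Let $\Phi(x)=|x|_q^k$ and $D(x)_i=|x|_q^{k-q}|x_i|^{q-2}$, with $D(0)=0$. Writing $y^2$ for the coordinatewise square, we have
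$$\Phi(x+y)\le\Phi(x)+\langle\nabla\Phi(x),y\rangle+C\langle D(x),y^2\rangle+C|y|_q^k.\tag{2}$$
This is immediate if $|y|_q\ge|x|_q$. Otherwise, sum the inequalities
$$|x_i+y_i|^q\le|x_i|^q+q\,\mathrm{sgn}(x_i)|x_i|^{q-1}y_i+C(|x_i|^{q-2}y_i^2+|y_i|^q),$$
and use the concavity of $u\mapsto u^{k/q}$ and $|x|_q^{k-q}|y|_q^q\le|y|_q^k$. Note also that
$$|\nabla\Phi(x)|_{q'}=k|x|_q^{k-1},\qquad|D(x)|_{q/(q-2)}=|x|_q^{k-2}.$$

Let $M$ be a large integer. For $n<2M$ the claim holds if $A\ge2M$. For $n\ge2M$, form $2M$ consecutive blocks of length $\ell=\lfloor n/2M\rfloor$. Let $B_1,\dots,B_M$ be the sums over the odd blocks, and put $W_j=B_1+\dots+B_j$ and $w=\max_j\||W_j|_q\|_k$.

Apply (2) with $x=W_{j-1}$ and $y=B_j$. Lemma A.1, with exponents $q$ and $q/2$, lets us replace $B_j$ and $B_j^2$ by their means in the two inner products. Each replacement costs at most
$$CM^k\alpha(\ell)^\vartheta\big\||B_1|_q\big\|_{k/(1-\vartheta)}^k,\qquad\vartheta\in\{2/q,\,4/q\}.\tag{3}$$
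Put $\lambda=\vartheta/(1-k/p)\in(0,1)$. Interpolating between $L^k$ and $L^p$ bounds (3) by
$$CM^k\big\{\alpha(\ell)^{1-k/p}(\ell\Lambda_q)^k\big\}^\lambda\{AR(\ell)\}^{k(1-\lambda)}.$$
Since $k<\kappa$, we have $k-a(1-k/p)\le1$. The first braces are therefore at most $C\ell\Lambda_q^k\le CR(\ell)^k$. It follows that (3) is at most $\{AR(\ell)\}^k$ once $A$ is large in terms of $M$.

We have $\mathbb EB_j=0$, and $|\mathbb EB_j^2|_{q/2}\le C\ell\sigma_q^2$ by (F1). Summing over $j$ gives
$$w^k\le Cw^{k-2}M\ell\sigma_q^2+CM\{AR(\ell)\}^k,$$
with $C$ independent of $M$ and $A$. Since $M^{1/k}R(\ell)\le M^{-\eta}R(n)$, this yields $w\le C(1+AM^{-\eta})R(n)$.

The even blocks satisfy the same bound, and the leftover terms contribute at most $2M\Lambda_q$. Choosing first $M$ and then $A$ large closes the induction. □

**Proof of Theorem 2.** Passing to $(\xi_t,-\xi_t)$, it suffices to treat sets $\{y\le x\}$. In both cases $\Lambda\le CT^\nu$ with $\nu<1/2-1/\kappa$: take $\nu=0$ in (a) and $\nu=\gamma/p$ in (b). Fix $k\in(2,\kappa)$ with $\nu<1/2-1/k$, and then fix $p_1\in(2,k)$ and $a_1>p_1/(p_1-2)$.

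Put $K=\lceil T^\epsilon\rceil$ and $g=\lfloor T/K^4\rfloor$. Choose $\epsilon>0$ so small that, for large $T$,
$$K\le g,\qquad T^\nu\le g^{1/2-1/k},\qquad\alpha(g)\le K^{-a_1},\qquad K^{4a+2}T^{\gamma/2-a}\le1.\tag{4}$$

*Step 1: blocking.* Form $K$ blocks of length $\ell=\lfloor T/K\rfloor-g$, each followed by a gap of length $g$. Fewer than $K$ terms are left over. Let $B_j$ be the sum over block $j$, divided by $\sqrt\ell$. By Lemma A.2 and (4), $\||B_j|_\infty\|_k\lesssim1$. The sum over each gap, and the leftover sum, are $\lesssim\sqrt g$ in the same norm. As $K\ell/T=1-O(K^{-3})$,
$$\mathbb E\Big|S_T-K^{-1/2}\sum_jB_j\Big|_\infty\lesssim K^{-1}.$$

*Step 2: truncation.* Put $D=K^{1/20}$ and let $\zeta_j$ be the centred version of $B_j\mathbf 1\{|B_j|_\infty\le D\}$. Then $|\zeta_j|_\infty\le2D$ and
$$\big\||B_j-\zeta_j|_\infty\big\|_{p_1}\lesssim D^{1-k/p_1}.$$
The block sequence has mixing coefficient at most $\alpha(jg)$ at lag $j$. This is at most $C_0j^{-a}$, and by (4) it is at most $j^{-a_1}$ for $j\le K$.

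Put $W_j=K^{-1/2}\sum_{h\le j}\zeta_h$ and $\Gamma=\mathrm{Cov}(\zeta_1)$. Lemma A.2 with $(a_1,p_1)$, Step 1 and (F1) give, for some $c>0$,
$$\mathbb E|S_T-W_K|_\infty+|\Gamma-\Sigma|_\infty\lesssim K^{-c}.\tag{5}$$

*Step 3: Lindeberg's method.* Take $F$ from (F4) and $G'\sim N(0,\Gamma)$. Note that $\mathbb E|G'|_\infty^3\lesssim1$. Define $F_j(y)=\mathbb EF(y+\sqrt{1-j/K}\,G')$, whose derivatives obey the same bounds as those of $F$. Then
$$\mathbb EF(W_K)-\mathbb EF(G')=\sum_j\mathbb E\{F_j(W_j)-F_{j-1}(W_{j-1})\}.$$
Use $F_{j-1}(y)=\mathbb EF_j(y+K^{-1/2}G')$ and expand both terms at $W_{j-1}$. Up to a remainder $\lesssim C_FD^3K^{-1/2}$, the sum equals
$$\frac1{\sqrt K}\sum_j\mathbb E\langle\nabla F_j(W_{j-1}),\zeta_j\rangle+\frac1{2K}\sum_j\mathbb E\langle\nabla^2F_j(W_{j-1}),\zeta_j\zeta_j'-\Gamma\rangle.\tag{6}$$

We have $|\nabla F_j|_2\le C_F$ and $|\zeta_j|_2\le2D\sqrt d$. By (F2) and (4), the first term of (6) is in absolute value at most
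$$20\,C_F\sqrt K\,D\sqrt d\;\alpha(g)\le CC_F/K .$$
This is the only estimate that needs $\gamma<2a$.

For the second term, group the indices into runs of length at most $M=\lceil\sqrt K\rceil$. In a run starting at $j_0$, replace each Hessian by $\nabla^2F_{j_0}(W_{j_0-1})$. The $\ell_1$ norm of the change is at most
$$C_F\big(|W_{j-1}-W_{j_0-1}|_\infty+\sqrt{M/K}\;\mathbb E|G'|_\infty\big).$$
By Lemma A.2 its mean is $\lesssim C_FDK^{-1/4}$, so the replacements cost $\lesssim C_FD^3K^{-1/4}$ in total.

Each run now contributes at most $C_FK^{-1}\mathbb E|\sum_{\text{run}}(\zeta_j\zeta_j'-\Gamma)|_\infty$. Lemma A.2 in dimension $d^2$ shows that this is $\lesssim C_FK^{-1}D^2\sqrt M$. There are at most $M$ runs. Altogether,
$$|\mathbb EF(W_K)-\mathbb EF(G')|\lesssim C_FK^{-1/10}.$$

*Step 4: conclusion.* With (5) and (F4) we obtain $|\mathbb EF(S_T)-\mathbb EF(G)|\lesssim\delta^{-3}K^{-c}$, after reducing $c$ if necessary. Use this at $x$ and at $x-\delta$, and apply (F3):
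$$\sup_x|\mathbb P(S_T\le x)-\mathbb P(G\le x)|\lesssim\delta+\delta^{-3}K^{-c}.$$
The choice $\delta=K^{-c/4}$ completes the proof. □

The bounded counterexamples all come from the following construction.

**Lemma A.3.** *Let $n\ge2$, and let $L\ge1$ be an integer. For each $\ell$, let $1+h_\ell$ be a probability density with respect to the uniform law on $\{-1,1\}^\ell$, invariant under a global change of sign. Suppose that $\|h_\ell\|_2\le\epsilon\le1$, and that $h_\ell=0$ for $\ell>L$. Cut $\mathbb Z$ between neighbouring sites independently with probability $1/n$. Fill the resulting blocks independently, using $1+h_\ell$ for a block of length $\ell$.*

*The process $V_t$ so obtained is stationary, with symmetric marginals. If*
$$12\,\epsilon\,(1-1/n)^{-L-1}\le(2L)^{-a},\tag{7}$$
*then $\rho(m)\le m^{-a}$ for all $m$, and the long-run variance differs from one by at most $2(2L)^{1-a}$.*

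**Proof.** Blocks longer than $L$ contain independent signs. Hence $V_t$ can be generated from the cuts within distance $L$ of $t$ and independent variables attached to sites within that distance. The variables used for $t\le0$ and for $t\ge2L$ are disjoint, so $\rho(m)=0$ for $m\ge2L$. It now suffices to bound $\rho(1)$ by the left side of (7).

Ignore the possible cut between $0$ and $1$. Let $I$ be the number of sites $t\le0$ after the last cut, and $J$ the number of sites $t\ge1$ before the next one. These are independent geometric variables. Let $R$ be the law of $I$ and the past when those $I$ sites are filled uniformly instead. Define $R'$ in the same way for $J$ and the future.

With respect to $R\otimes R'$, the true joint law has density
$$D=(1-1/n)(1+h_{I+J})+n^{-1}(1+h_I)(1+h_J),$$
and $\|D-1\|_{L^2(R\otimes R')}\le3\epsilon$.

Let $u$ and $v$ be functions of the past and of the future, with mean zero and variance one under the true law. On $\{J>L\}$ we have $D\ge1-1/n$. Therefore $\int u^2dR\le1/\omega$, where $\omega=(1-1/n)^{L+1}$. Also
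$$\Big|\int u\,dR\Big|=\Big|\int u(1-D)\,d(R\otimes R')\Big|\le3\epsilon/\sqrt\omega .$$
The same bounds hold for $v$. By Cauchy–Schwarz,
$$|\mathbb E\,uv|\le\Big|\int u\,dR\int v\,dR'\Big|+3\epsilon/\omega\le12\epsilon/\omega.\qquad\square$$

**Proof of Theorem 3.** (a) For small $\eta>0$ put
$$n=T,\quad L=\lfloor(1+\eta)T\rfloor,\quad\delta=(1+\eta)\sqrt{2\log d/T},\quad\pi=(\log T)/d .$$
For $T\le\ell\le L$, let $P_\ell^+$ be the law of $\ell$ independent signs with mean $\delta$, conditioned on their sum being at most $(1+\eta)\ell\delta$. The conditioning event has probability tending to one, uniformly in $\ell$. Let $P_\ell^-$ be the reflection of $P^+_\ell$.

Fill a block of such a length from $P_\ell^+$ with probability $\pi/2$, from $P_\ell^-$ with probability $\pi/2$, and uniformly otherwise. Fill all other blocks uniformly.

Before conditioning, the density at a configuration with sum $x$ is $(1-\delta^2)^{\ell/2}\exp(x\,\mathrm{artanh}\,\delta)$. The density of $P_\ell^\pm$ is therefore at most
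$$2\exp\{\ell\delta^2(1/2+\eta)+o(1)\}\le d^{1+C\eta}.$$
Thus $\|h_\ell\|_2^2\le\pi^2d^{1+C\eta}$. As $\gamma>2a$, condition (7) holds for small $\eta$ and large $T$. Take $d$ independent copies of $V$. By (F5) and Lemma A.3 they satisfy C, with $\Sigma_{ii}\to1$.

Call a coordinate *marked* if $\{1,\dots,T\}$ lies in a single block filled from some $P_\ell^+$. There are of order $\eta^2T^2$ such blocks, each occurring with probability of order $T^{-2}$ before it is filled. The probability $\pi'$ of a mark is therefore at least $c\eta^2\pi$, and $d\pi'\to\infty$.

Given a mark, the observed coordinate is within $o(1)$ in total variation of $T$ independent signs with mean $\delta$. With probability tending to one some coordinate is marked, and the first such coordinate has $S_{Ti}=\delta\sqrt T+O_P(1)$. This proves the lower bound on the maximum. A union bound shows that $\max_iG_i\le(1+\eta/2)\sqrt{2\log d}$ with probability tending to one, so $\Delta_T\to1$.

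Now force one uniformly chosen coordinate to be marked. The likelihood ratio of the pattern of marks is the number of marks divided by $d\pi'$. It has mean one and variance at most $1/(d\pi')\to0$. Replacing the chosen coordinate by independent signs with mean $\delta$ changes the law by a further $o(1)$.

(b) Put
$$\lambda=(\log T)/T,\qquad n=\lfloor\lambda^{-1/(a+1)}\rfloor,\qquad M=\sqrt T(\log T)/n .$$
Start with independent signs in all coordinates. At each time, independently and with probability $\lambda$, begin a burst. The burst adds $\pm M$, with a symmetric random sign, to one uniformly chosen coordinate for $n$ consecutive steps.

Removing the bursts that contain both $0$ and $m$ makes the past and the future independent. Hence $\alpha(m)\le3\lambda n\le3m^{-a}$ for $m<n$, and $\alpha(m)=0$ for $m\ge n$. The number of bursts active in a given coordinate is binomial with mean $n\lambda/d$, so
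$$\mathbb E|\xi_{ti}|^p\le C(1+M^pn\lambda/d)=C(1+T^{\gamma_p-\gamma+o(1)})\le C .$$
Also $\Sigma_{ii}=1+\lambda M^2n^2/d\to1$. Thus C holds.

With probability tending to one, some burst lies inside the sample and no coordinate is hit twice. Then $|S_T|_\infty\ge\log T-O_P(\sqrt{\log T})$, whereas $|G|_\infty=O_P(\sqrt{\log T})$. □

**Proof of Proposition 1.** Let $R_{n,i}(\theta)$ be the sample average of $\{Y_t-f_{ti}(\theta)\}^2-\varepsilon_t^2$. For $i\in I_0$ its mean is $R_i(\theta)=\mathbb E\{f_{ti}(\theta)-f_{ti}(\theta^*)\}^2$. By B(i), the eigenvalues of $H_i=\nabla^2R_i(\theta^*)/2$, and hence those of $Q_i$, are at least $1/C_0$.

The first three derivatives of the summands are bounded by $C(1+|\varepsilon_t|)$. Apply Lemma A.2 to all $i\in I_0$ and all points of a $1/n$-net of $\Theta$, which together are polynomially many. Uniformly in $i$ and $\theta$, the quantities
$$\nabla R_{n,i}(\theta^*)\qquad\text{and}\qquad\nabla^2(R_{n,i}-R_i)(\theta)$$
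are then $O_P(n^{-1/2+\eta})$ for every $\eta>0$. So are the centred averages of $\nabla f_{ti}(\theta)\nabla f_{ti}(\theta)'$.

Put $h_i=\hat\theta_{n,i}-\theta^*$. Taylor's formula on the convex set $\Theta$ gives
$$0\ge R_{n,i}(\hat\theta_{n,i})\ge|h_i|^2/C_0-(|h_i|+|h_i|^2)\,O_P(n^{-1/2+\eta}).$$
This proves the first assertion, and the second follows from it.

With probability tending to one, all the estimates with $i\in I_0$ are interior. Their first-order conditions give, uniformly in $i$,
$$\sqrt n\,h_i=H_i^{-1}n^{-1/2}\sum_t\psi_{ti}+O_P(n^{-1/2+2\eta}).$$
Insert this in (1). The last assertion follows because $w^*=0$, the square root is Lipschitz on matrices with eigenvalues bounded below, and $\eta$ is arbitrary. □

**Proof of Theorem 4.** (a) Restricting the maximum to $I_0$ can only lower the critical value. It therefore suffices to show that the restricted test has rejection probability tending to $\tau$, when $I_0$ is nonempty.

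Let $\mathcal N$ be a $T^{-\eta}$-net of the unit sphere of $\mathbb R^r$, with at most $CT^{r\eta}$ points. Choose $\eta$ with $\gamma+r\eta<2a\beta$. Consider the process with coordinates
$$\xi_{t,(i,e)}=e'A_i\psi_{ti},\qquad i\in I_0,\ e\in\mathcal N.\tag{8}$$
Its coordinates are bounded by $C|\varepsilon_t|$. The $r$ singular values of $A_i$ are bounded away from zero, so by B(ii) the long-run variances are too. Theorem 2(a) thus applies with both sample sizes $n=b$ and $n=T$, and with the same Gaussian vector $G$.

For every $y\in\mathbb R^r$ we have $(1-T^{-\eta})|y|\le\max_{e\in\mathcal N}e'y\le|y|$. By Proposition 1 and Lemma A.2, the statistic $\max_{i\in I_0}(n\hat m_{n,i})^{1/2}$ differs from the largest coordinate of $S_n$ by $O_P(T^{-c})$. Let $M_G$ be the largest coordinate of $G$. Theorem 2 and (F3) give
$$\sup_x\Big|\mathbb P\Big\{\max_{i\in I_0}(n\hat m_{n,i})^{1/2}\le x\Big\}-\mathbb P(M_G\le x)\Big|\to0,\qquad n\in\{b,T\}.\tag{9}$$

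The law of $M_G$ is continuous. Let $x_T(u)$ be its $u$-quantile. By (9), the subsampling distribution of the square root of the maximum, evaluated at $x_T(u)$, has mean tending to $u$. Its variance is at most $C\{b+\sum_m\alpha(m)\}/T\to0$, as in Politis et al. (1999).

For every small $\epsilon>0$, the square root of the critical value therefore lies between $x_T(1-\tau-\epsilon)$ and $x_T(1-\tau+\epsilon)$ with probability tending to one. Now apply (9) with $n=T$.

(b) *The network.* Let $U_t$ be independent uniform variables on $[-1,1]$, and let $\varepsilon_t$ be independent symmetric signs. Let $V_{ti}$ be copies of a process from Lemma A.3 that satisfies (7), with any two copies independent or identical. Take $U$, $\varepsilon$ and $V$ mutually independent, and set
$$Y_t=\phi(U_t)+\varepsilon_t,\qquad X_{ti}=\varepsilon_tV_{ti}\,\phi'(1)/\phi'(U_t).\tag{10}$$
Then $|X_{ti}|\le1$, and A holds by (F5). The sign $\varepsilon_tV_{ti}$ is independent of $(U_t,\varepsilon_t)$, so every candidate is irrelevant.

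At $\theta^*$ the gradient of the network is
$$\big(1,\ \phi(U_t),\ \phi'(U_t),\ U_t\phi'(U_t),\ \phi'(1)\varepsilon_tV_{ti}\big).$$
Its components are linearly independent, and the law of $(U_t,X_{ti})$ does not depend on $T$ or $i$. Hence B(i) holds on a small fixed ball $\Theta$.

The last component of $\psi_{ti}$ is $\phi'(1)V_{ti}$. The other components are independent over time and independent of $V$. This gives B(ii) when $L\to\infty$. Finally, $H_i$ is block diagonal, so $A_i\psi_{ti}=\mu V_{ti}$ for a constant $\mu>0$. By Proposition 1,
$$(n\hat m_{n,i})^{1/2}=\mu\Big|n^{-1/2}\sum_tV_{ti}\Big|+o_P(1),\qquad n\in\{b,T\},\tag{11}$$
uniformly in $i$.

*The process $V$.* Choose $\gamma_0$ with $2a<\gamma_0<\min(\gamma,2a)/\beta$, and put $d_0=\lfloor b^{\gamma_0}\rfloor$. We use $d_0$ independent copies of $V$, and any further candidates duplicate the first. For small $\eta>0$, take in Lemma A.3
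$$n=b^{1+\eta},\qquad L=\lceil\eta n\log b\rceil,\qquad\text{and put}\quad z^2=2\log d_0-\eta\log b .$$
Let $E_\ell$ be the event that some $b$ consecutive signs, in a block of length $\ell$, have a sum exceeding $z\sqrt b$ in absolute value. For $\ell\le L$, fill the block uniformly conditionally on the complement of $E_\ell$.

To bound the uniform probability of $E_\ell$, put $g=\lceil\eta b\rceil$ and consider windows with $g+1$ consecutive starting points. Each consists of a common core of $b-g$ signs and partial sums of two further groups of $g$ signs. By Doob's $L^2$ inequality, the largest window sum has moment generating function at most $16\exp\{\lambda^2(b+g)/2\}$ for $\lambda>0$. Consequently
$$\mathbb P(E_\ell)\le C\frac Lg\exp\Big\{-\frac{z^2b}{2(b+g)}\Big\}\le b^{-\gamma_0+C\eta}.$$
We have $\|h_\ell\|_2^2=\mathbb P(E_\ell)/\{1-\mathbb P(E_\ell)\}$ and $(1-1/n)^{-L-1}\le Cb^\eta$. Since $\gamma_0>2a$, condition (7) holds for small $\eta$ and large $T$.

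A fixed window of length $b$ can have absolute sum above $z\sqrt b$ only if it contains a cut or lies in a block longer than $L$. This has probability at most $Cb^{-\eta}\log b$. Given the cuts, the signs in the window have density at most $\{1-\max_{\ell\le L}\mathbb P(E_\ell)\}^{-b}\le2$. Hoeffding's inequality now gives
$$\mathbb P\Big\{\max_i\Big|b^{-1/2}\sum_{t\le b}V_{ti}\Big|>z\Big\}\le Cd_0\,b^{-\eta}(\log b)\,e^{-z^2/2}=Cb^{-\eta/2}\log b\to0 .$$
By (11) and Markov's inequality, the square root of the critical value is at most $\mu z+1$ with probability tending to one.

On the other hand, $\gamma_0\beta<2a$, so Theorem 2 applies to the $d_0$ copies over the full sample. They are independent, with long-run variances tending to one. By (11),
$$\max_i(T\hat m_{T,i})^{1/2}=\mu\sqrt{2\log d_0}\,\{1+o_P(1)\}.$$
Since $z^2/(2\log d_0)\to1-\eta/(2\gamma_0)<1$, we conclude that $\mathrm{FWE}\to1$. □

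**Proof of Theorem 5.** We first show, for any $\gamma$, that the bootstrap covariance is accurate on $I_0$. Let $B_j$ be the sum of $(A_i\psi_{ti})_{i\in I_0}$ over block $j$, divided by $\sqrt b$. Define $\hat B_j$ in the same way from $\hat A_i\hat\psi_{ti}$. The bootstrap vector is conditionally centred Gaussian, with covariance $J^{-1}\sum_j\hat B_j\hat B_j'$.

We have $|\hat\psi_{ti}-\psi_{ti}|\le C(1+|\varepsilon_t|)|\hat\theta_{T,i}-\theta^*|$. Proposition 1 and Lemma A.2 therefore give, for every $\eta>0$,
$$J^{-1}\sum_j|\hat B_j-B_j|_\infty^2=O_P(T^\eta b/T),\qquad\big\||B_j|_\infty\big\|_k\lesssim1,$$
where $k\in(2,\kappa)$ is fixed.

The sequence $B_j$ satisfies A(ii). Truncate it at $D=J^{1/20}$ and apply Lemma A.2 to the centred products. This gives
$$\mathbb E\Big|J^{-1}\sum_j(B_jB_j'-\mathbb EB_1B_1')\Big|_\infty\lesssim D^2J^{-1/2}+D^{2-k}.$$
Together with (F1) and Cauchy–Schwarz, these bounds show that the bootstrap covariance differs entrywise from the long-run covariance by $O_P(T^{-c})$.

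Suppose that $\gamma<2a$. Restrict the maximum to $I_0$ as before, and use (8) with $\gamma+r\eta<2a$. By (F3) and (F4), the conditional distribution function of the square root of the bootstrap maximum differs uniformly from that of $M_G$ by $o_P(1)$. Relation (9) holds for $n=T$. The quantile argument in the proof of Theorem 4(a) then gives the positive part.

Suppose that $\gamma>2a$. Use (10) with the $d$ independent processes of Theorem 3(a). All bootstrap variances equal $\mu^2+o_P(1)$, uniformly in $i$. By a union bound, the square root of the critical value is at most $\mu\sqrt{2\log d}\,\{1+o_P(1)\}$. By (11) and Theorem 3(a), the square root of the largest statistic exceeds $\mu(1+\eta/4)\sqrt{2\log d}$ with probability tending to one. Hence $\mathrm{FWE}\to1$. □
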